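# On Switching Policies for the Age of Consecutive Error: An Elementary Proof of Optimality under a Summability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the remote estimation of a finite irreducible Markov chain over a lossy channel, where each estimation error is charged a non-negative, non-decreasing function of its duration. Luo and Pappas showed that, under a growth condition on these functions, a *switching policy* minimizes the average cost. We give a short, self-contained proof under a weaker summability condition. Existence follows from a *clipped value iteration*, which converges because it is increasing and pointwise bounded. The switching structure is read directly from the Bellman equation: a solution that decreases at one age must tend to $-\infty$. The proof uses no discounting, no recurrence theory, and no convergence theorem for relative value iteration.

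**Index Terms.** Remote estimation, age of consecutive error, Markov decision process, switching policy.

## I. Introduction

A sensor that pays for each transmission must decide which estimation errors are worth correcting, and how soon. Luo and Pappas [1] model this decision with the significance-aware Age of Consecutive Error (AoCE), which gives every type of error its own penalty for persisting. Their main result [1, Theorems 1 and 2] concerns penalties that do not grow too fast. It says that the average-cost Bellman equation has a solution, and that the resulting optimal policy transmits exactly when the age of the current error reaches a threshold attached to that error.

The state space is infinite and the costs may be unbounded, so the proof in [1] relies on substantial tools. It establishes positive recurrence and finite first-passage costs in order to apply an existence theorem of Sennott [2, Corollary 7.5.10]. It then invokes the convergence of relative value iteration (RVI), runs an induction along the iterates, and applies a submodularity lemma [3]. How much of this does the result need?

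We show that telescoping sums and monotone limits suffice. Throughout, the source is finite and irreducible, packets arrive with positive probability, and the age functions are non-negative and non-decreasing. The contributions are these.

- **Existence.** Under a summability condition implied by the growth condition of [1], we construct an optimal policy and a solution of the Bellman equation (Theorem 1). The idea is to subtract the optimal average cost at each step of value iteration and to clip the result at zero. The iterates then increase, while their minimum stays at zero.
- **Structure.** By comparing two adjacent ages, we show that every solution of the Bellman equation that is bounded below yields a switching policy (Theorem 2). This step needs no iteration scheme and no growth condition.
- **Consequences.** Under the summability condition, the construction also gives equal thresholds for symmetric problems and convergence of the optimal costs of truncated problems.

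Section II discusses earlier work, Section III sets up the problem, and Section IV states the results. Section V concludes. The appendices contain the proofs, which use no result from the references.

## II. Related Work

Threshold results for age metrics are usually proved by carrying monotonicity through a limit. Maatouk, Assaad, and Ephremides [4] do this along RVI for the Age of Incorrect Information with non-linear penalties. Our Assumption 1 is the analogue of their summability condition. Another common route treats discounted problems first and then lets the discount vanish [2], [5].

The closest work is [1], to which the model and the result are due. Its authors treated binary sources in [6]. They later added a rate constraint and a different estimator in [7], where the Bellman equation is again solved by RVI. We keep three elementary ingredients of [1] and derive them again here: the series that measures the cost of one error, a reachability argument, and the fact that the Bellman operator respects monotonicity in the age. We replace the existence theory and the appeal to RVI.

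The replacement draws on ideas from finite games. Iterating a dynamic programming operator with subtraction truncated at zero is the method of Brim et al. [8] for deterministic energy games. Lemma 1 is the standard verification argument, whose inequalities are also known as Collatz–Wielandt certificates [9]. Propagating a bound along the edges of a graph, and turning an inequality into an equation by monotone iteration, are familiar from non-linear Perron–Frobenius theory [10]. Our contribution is to combine these devices for an infinite state space with unbounded costs.

## III. System Model and Problem Formulation

### A. Remote Estimation Model

We use the model of [1]. The source $X_t$ is a Markov chain on $\{1,\dots,M\}$, $M\ge2$, with irreducible transition matrix $Q$. In slot $t$ the sensor knows $X_t$ and the receiver's estimate $\hat X_t$. It either stays silent ($A_t=0$) or transmits ($A_t=1$). A transmission succeeds independently with probability $p_s\in(0,1]$, and we put $p_f=1-p_s$. After a success, $\hat X_{t+1}=X_t$. Otherwise, $\hat X_{t+1}=\hat X_t$.

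The AoCE $\Delta_t$ is zero if $X_t=\hat X_t$. Otherwise it counts the consecutive slots, ending at $t$, in which the pair $(X,\hat X)$ has had its present value. The state is $S_t=(X_t,\hat X_t,\Delta_t)$, and the cost of a slot is

$$
l(s,a)=c(s)+\lambda a,\qquad c(i,i,0)=0,\qquad c(i,j,\delta)=D_{i,j}\,g_{i,j}(\delta)\quad(i\ne j).
$$

Here $\lambda\ge0$ and $D_{i,j}>0$, and the age functions $g_{i,j}$ are non-negative and non-decreasing.

### B. System Evolution

The state space $\mathcal S$ consists of the synced states $(i,i,0)$ and the error states $(i,j,\delta)$ with $i\ne j$ and $\delta\ge1$. If $Q_{i,i}=0$, the only error age is $\delta=1$. Write $[i,i]=(i,i,0)$, and $[i,j]=(i,j,1)$ for $i\ne j$. These $M^2$ states form the set $\mathcal F$ of *fresh* states.

For $f:\mathcal S\to\mathbb R$, let $P_af(s)$ be the expected value of $f$ at the next state when action $a$ is taken at $s$. For $s=(i,j,\delta)$,

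$$
P_0f(s)=Q_{i,i}\,f\bigl(i,j,\delta+\mathbf 1\{i\ne j\}\bigr)+\sum_{k\ne i}Q_{i,k}\,f([k,j]),\tag{1}
$$

$$
P_1f(s)=p_f\,P_0f(s)+p_s\,P_0f([i,i]).\tag{2}
$$

The first term of (1) is absent when $Q_{i,i}=0$. Equation (2) says that a successful transmission makes the system move as if it had been synced.

### C. Optimal Transmission Problem

Policies may be randomized and may depend on the history. Define

$$
\mathcal L(\pi,s)=\limsup_{m\to\infty}\frac1m\sum_{t=1}^m\mathbb E^\pi\bigl[l(S_t,A_t)\mid S_1=s\bigr],\qquad \mathcal L^*=\inf_{\pi,s}\mathcal L(\pi,s).
$$

The infimum includes the initial state. A policy that attains $\mathcal L^*$ from every state is therefore optimal, and shows that the minimal cost does not depend on the initial state.

The Bellman operator is

$$
Tf(s)=\min_{a\in\{0,1\}}\{l(s,a)+P_af(s)\}.
$$

Let $\pi_f$ be the stationary policy that attains this minimum and stays silent at ties. By (2), for $s=(i,j,\delta)$,

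$$
\pi_f(s)=1\iff p_s\bigl(P_0f(s)-P_0f([i,i])\bigr)>\lambda.\tag{3}
$$

Call $f$ *age-monotone* if $f(i,j,\delta)$ is non-decreasing in $\delta$ for all $i\neq j$. Such a function attains its minimum on $\mathcal F$. We use the following immediate consequences of (1) and (2) throughout.

1. $T$ preserves order and non-negativity, and commutes with adding a constant.
2. $Tf(s)$ depends continuously on finitely many values of $f$, so $T$ commutes with pointwise limits.
3. If $f$ is age-monotone, so are $P_0f$, $P_1f$, and $Tf$.

## IV. Main Results

### A. Existence of an Optimal Policy

Let $q_i=Q_{i,i}p_f$ be the probability that an error $(i,j)$ survives a transmission attempt.

**Assumption 1.** For all $i\ne j$, $\ \sum_{\delta\ge1}q_i^{\delta}\,g_{i,j}(\delta)<\infty$.

By the ratio test, this follows from the condition $\lim_{\delta\to\infty} g_{i,j}(\delta+1)/g_{i,j}(\delta)<1/q_i$ of [1, Assumption 2]. It is automatic for those $i$ with $q_i=0$.

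**Theorem 1.** *Under Assumption 1, $\mathcal L^*$ is finite and the Bellman equation*

$$
\mathcal L^*+h=Th\tag{4}
$$

*has a real-valued solution $h$ that is bounded below. If the age functions are bounded, so is $h$. Every stationary deterministic policy that attains the minimum in $Th$ has average cost $\mathcal L^*$ from every initial state.*

*Proof.* See Appendix C.

**Remark 1.** In [1, Theorem 1], $h$ is called bounded without qualification. This needs the correction made above. Equation (4) gives $h\ge c-\mathcal L^*+\inf h$, so there is no bounded solution when $c$ is unbounded on $\mathcal S$.

The proof uses two lemmas. The first turns inequalities for $T$ into bounds on the average cost.

**Lemma 1.** *Let $f:\mathcal S\to\mathbb R$ and $\rho\in\mathbb R$.*

*(i) If $f$ is bounded and $f+\rho\le Tf$, then $\rho\le\mathcal L^*$.*

*(ii) If $f$ is bounded below and $T^nf\le f+n\rho$ for some $n\ge1$, then some policy has average cost at most $\rho$ from every state. In particular, $\mathcal L^*\le\rho$. When $n=1$, any stationary policy attaining the minimum in $Tf$ has this property.*

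*Proof.* See Appendix A.

The second lemma bounds a function by its least value on the fresh states. Define

$$
G=0\ \text{ on }\mathcal F,\qquad G(i,j,\delta)=\sum_{n\ge0}q_i^{\,n}\,c(i,j,\delta+n)\quad(\delta\ge2),
$$

with $0^0=1$. Assumption 1 makes $G$ finite.

**Lemma 2.** *Under Assumption 1, $\mathcal L^*<\infty$. Moreover, there is a constant $B$ such that every $f:\mathcal S\to\mathbb R$ with $f\le Tf$ and $\sup(f-G)<\infty$ satisfies*

$$
f\le G+B+\min_{\mathcal F}f.
$$

*Proof.* See Appendix B.

### B. Structure of an Optimal Policy

The first assertion of the next theorem does not need Assumption 1.

**Theorem 2.** *Let $h:\mathcal S\to\mathbb R$ be bounded below and satisfy $\rho+h=Th$ for some $\rho\in\mathbb R$. Then $h$ is age-monotone and $\pi_h$ is a switching policy: there are thresholds $\tau_{i,j}\in\{1,2,\dots,\infty\}$ such that*

$$
\pi_h(i,j,\delta)=1\iff i\ne j\ \text{ and }\ \delta\ge\tau_{i,j}.
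$$

*In particular, under Assumption 1, a switching policy is optimal from every initial state.*

*Proof.* See Appendix D.

**Remark 2.** Theorem 2 of [1] speaks of "the optimal policy, if it exists". The policy meant there is the minimizer in the Bellman equation, and the growth condition is a standing hypothesis [1, Appendix D and Remark 7]. The assertion is not that every optimal policy is a switching policy, a point that its authors make explicit in [7].

**Corollary 1.** *Suppose that Assumption 1 holds and that $Q_{i,j}$, $D_{i,j}$, and $g_{i,j}$ are the same for all pairs $i\ne j$. Then some optimal switching policy has all its thresholds equal.*

*Proof.* See Appendix E.

### C. Problem Approximation

Let $\mathcal L^*(N)$ be the optimal cost when each $g_{i,j}(\delta)$ is replaced by $g_{i,j}(\min\{\delta,N\})$. The following is the convergence assertion of [1, Theorem 3]. We make no claim about the rate.

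**Corollary 2.** *Under Assumption 1, $\mathcal L^*(N)\to\mathcal L^*$ as $N\to\infty$.*

*Proof.* See Appendix E.

## V. Conclusion

Under Assumption 1, the optimality of switching policies for the significance-aware AoCE has an elementary proof. Clipping makes value iteration monotone, which removes the need for general existence and convergence theorems. The thresholds then follow from the Bellman equation at two adjacent ages.

## Appendix A: Proof of Lemma 1

Only finitely many states can be reached from a given state in a given time, so all expectations below are finite.

(i) Under any policy, $f(S_t)+\rho\le l(S_t,A_t)+P_{A_t}f(S_t)$. Take expectations and sum over $t\le m$. The expected cost of the first $m$ slots is then at least $m\rho-2\sup|f|$. Divide by $m$.

(ii) Apply the rules $\pi_{T^{n-1}f},\dots,\pi_{Tf},\pi_f$ in this order, and repeat. For a block of $n$ slots starting at $s$, the expected cost plus the expected final value of $f$ equals $T^nf(s)\le f(s)+n\rho$. Hence the first $k$ blocks cost at most $kn\rho+f(s)-\inf f$ in expectation. Costs are non-negative, so this bound with $k=\lceil m/n\rceil$ covers the first $m$ slots. Divide by $m$. The way ties are broken plays no role. ∎

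## Appendix B: Proof of Lemma 2

Call a pair $(s,a)$ *safe* if $a=1$ or $s\in\mathcal F$. Outside $\mathcal F$, the definition of $G$ gives $c+P_1G=G$. Since $\mathcal F$ is finite, there is a constant $C\ge0$ with

$$
l(s,a)+P_aG(s)\le G(s)+C\qquad\text{for every safe pair }(s,a).\tag{5}
$$

In particular, $TG\le G+C$, and Lemma 1(ii) gives $\mathcal L^*\le C$.

Any fresh state $[k,j]$ can be reached from any state by at most $2M$ safe transitions of positive probability. First, one successful transmission leads into $\mathcal F$. Next, by irreducibility, the source can move to $j$ in at most $M-1$ steps, and then to $k$ in between $1$ and $M$ steps, with no self-transition. Along these two legs the state stays in $\mathcal F$. Transmit successfully in the first slot of the second leg, and stay silent in the other slots.

Now put $K=\sup(f-G)$ and $w=K+G-f\ge0$. Combining (5) with $f(s)\le l(s,a)+P_af(s)$ gives $P_aw(s)\le w(s)+C$ for every safe pair. The transition probabilities take finitely many values, so there is a least positive one, $\varepsilon$. Each safe transition $s\to s'$ of positive probability therefore satisfies

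$$
w(s')\le\bigl(w(s)+C\bigr)/\varepsilon .
$$

Since $\inf w=0$, we may start from a state with $w\le1$. We obtain $w\le B$ on $\mathcal F$, where $B$ is the result of applying $x\mapsto(x+C)/\varepsilon$ to $1$ a total of $2M$ times. As $G=0$ on $\mathcal F$, this says that $K\le B+\min_{\mathcal F}f$. ∎

## Appendix C: Proof of Theorem 1

For $\rho\ge0$, define the clipped value iteration

$$
v_0=0,\qquad v_n=\min\bigl\{n,\ \max\{0,\ Tv_{n-1}-\rho\}\bigr\}.\tag{6}
$$

Each $v_n$ takes values in $[0,n]$. By induction, $v_n$ is age-monotone, $v_{n-1}\le v_n$, and $v_n(s)$ is continuous in $\rho$. From $v_{n-1}\le v_n$ we get

$$
v_n\le\max\{0,\ Tv_n-\rho\}\le Tv_n.\tag{7}
$$

*Step 1: the minimum stays at zero.* Suppose that $\min_{\mathcal F}v_n>0$. Then $v_n>0$ everywhere, so (7) gives $v_n+\rho\le Tv_n$. By Lemma 1(i), $\rho\le\mathcal L^*$. Hence, whenever $\rho>\mathcal L^*$,

$$
\min_{\mathcal F}v_n=0\qquad\text{for all }n.\tag{8}
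$$

By continuity in $\rho$, (8) also holds at $\rho=\mathcal L^*$.

*Step 2: an optimal policy.* Whenever (8) holds, (7) and Lemma 2 give $v_n\le G+B$. So $v_n$ increases to an age-monotone function $v$ with $0\le v\le G+B$. Passing to the limit in (6) gives $v=\max\{0,Tv-\rho\}$, and therefore

$$
v\le Tv\le v+\rho.\tag{9}
$$

By Lemma 1(ii), $\pi_v$ has average cost at most $\rho$ from every state. From now on take $\rho=\mathcal L^*$, so that $\pi_v$ is optimal.

*Step 3: the Bellman equation.* Either action preserves an error $(i,j)$ with probability at least $q_i$. Since $v\ge0$, (9) gives

$$
v(i,j,\delta)\ge c(i,j,\delta)-\mathcal L^*+q_i\,v(i,j,\delta+1)\qquad(\delta\ge2).
$$

Iterating, and using $1-q_i\ge p_s$, we get $v\ge G-\mathcal L^*/p_s$. This bound is trivial on $\mathcal F$. Put $B'=B+\mathcal L^*/p_s$.

Let $h_n=T^nv-n\mathcal L^*$ for $n\ge1$. These functions are age-monotone. By (9), they decrease in $n$ and satisfy $h_n\le v\le G+B$ and $h_n\le Th_n$. Lemma 2 yields

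$$
T^nv-n\mathcal L^*=h_n\le G+B+\min h_n\le v+\bigl(B'+\min h_n\bigr).
$$

If $B'+\min h_n$ were negative, Lemma 1(ii) would produce a policy with cost below $\mathcal L^*$. Thus $h_n\ge-B'$, and $h_n$ decreases to a function $h$ with $-B'\le h\le G+B$.

Letting $n\to\infty$ in $\mathcal L^*+h_{n+1}=Th_n$ gives (4). If the age functions are bounded, then so are $G$ and $h$. The assertion about policies is Lemma 1(ii) with $f=h$ and $n=1$. ∎

## Appendix D: Proof of Theorem 2

Fix $i\ne j$ with $Q_{i,i}>0$, and let $d_\delta=h(i,j,\delta)-h(i,j,\delta+1)$. Let $a$ attain the minimum in $Th$ at age $\delta+1$, and use the same action to bound $Th$ from above at age $\delta$. Since $c$ is age-monotone, subtracting the two relations and using (1) and (2) gives

$$
d_\delta\le Q_{i,i}(1-ap_s)\,d_{\delta+1}.
$$

The coefficient lies in $[0,1]$. So $d_\delta>0$ would force $d_\delta\le d_{\delta+1}\le d_{\delta+2}\le\cdots$, and $h(i,j,\cdot)$ would tend to $-\infty$. This is impossible, so $h$ is age-monotone.

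The quantity $P_0h(s)-P_0h([i,i])$ in (3) is therefore non-decreasing in the age of each error, and it vanishes at synced states. Thus $\pi_h$ is a switching policy, with

$$
\tau_{i,j}=\min\bigl\{\delta\ge1:\ p_s\bigl(P_0h(i,j,\delta)-P_0h([i,i])\bigr)>\lambda\bigr\}.
$$

Here $\delta$ ranges over the ages present in $\mathcal S$, and $\min\emptyset=\infty$. The last assertion follows by taking $h$ from Theorem 1. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Corollary 1.* Under the stated symmetry, $T$ commutes with every relabeling of the source states. The function $h$ of Appendix C is built from the zero function using $T$, constants, clipping, and limits. It is therefore invariant under relabeling, and so is $\pi_h$. Any pair of distinct source states can be relabeled as any other, so the thresholds coincide. ∎

*Corollary 2.* The costs $\mathcal L^*(N)$ are non-decreasing in $N$ and have a limit $\rho\le\mathcal L^*$. Run (6) with this $\rho$. The values of $v_n$ on $\mathcal F$ involve only costs at ages up to $n$, so they are the same for the problem truncated at $N=n$. Since $\rho\ge\mathcal L^*(n)$, Step 1 applied to that problem gives $\min_{\mathcal F}v_n=0$. Thus (8) holds for the original problem, and Step 2 gives $\mathcal L^*\le\rho$. ∎

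## References

[1] J. Luo and N. Pappas, "On the cost of consecutive estimation error: Significance-aware non-linear aging," arXiv:2410.03637, 2024.

[2] L. I. Sennott, *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.

[3] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[4] A. Maatouk, M. Assaad, and A. Ephremides, "The age of incorrect information: An enabler of semantics-empowered communication," arXiv:2012.13214, 2020.

[5] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Operations Research*, vol. 37, no. 4, pp. 626–633, 1989.

[6] J. Luo and N. Pappas, "Exploiting data significance in remote estimation of discrete-state Markov sources," arXiv:2406.18270, 2024.

[7] J. Luo and N. Pappas, "On the role of age and semantics of information in remote estimation of Markov sources," arXiv:2507.18514, 2025.

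[8] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin, "Faster algorithms for mean-payoff games," *Formal Methods in System Design*, vol. 38, no. 2, pp. 97–118, 2011.

[9] X. Allamigeon, S. Gaubert, R. D. Katz, and M. Skomra, "Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games," arXiv:2206.09044, 2022.

[10] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Transactions of the American Mathematical Society*, vol. 356, no. 12, pp. 4931–4950, 2004.
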